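# Mechanism Design with Fewer Samples than Types: How Much Revenue Can We Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller faces a fixed number of bidders with correlated private values from a fixed finite set, and she observes a finite external signal. Each bidder has $M$ nearly equally likely types. The bidders know the joint distribution, while the seller has $N$ samples from it. We ask how much revenue she can *certify*, that is, guarantee in every equilibrium with high confidence.

As $M$ grows, the answer is a staircase in $N$, with steps at $M^{1/2},M^{2/3},M^{3/4},\dots$. Between $M^{1-1/j}$ and $M^{1-1/(j+1)}$, the samples reveal the first $j$ levels of moments of the bidders' belief hierarchies. We give a learner that certifies the least optimal revenue compatible with these moments. No learner certifies more on distributions obtained by splitting the types of a fixed finite type space, possibly after an arbitrarily small perturbation of that space.

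If the space has no redundant types, the staircase reaches the Bayesian optimum after finitely many steps. So $M^{1-c}$ samples suffice, for some $c>0$ depending on the space, even though almost no type has been observed. Each step can multiply revenue by an arbitrarily large factor.

## 1 Introduction

Auctions set the prices of advertising, procurement contracts and spectrum. When many bidders compete, the seller needs little information about them (Bulow and Klemperer 1996). In a thin market, her revenue depends on what she knows. With independent values, knowing the distribution gives her a good reserve price (Myerson 1981). With correlated values it can give her the entire surplus, through side bets tailored to each type's beliefs (Crémer and McLean 1985, 1988).

Can this knowledge come from data? Fu et al. (2014) show that it can when there are finitely many candidate distributions. Albert, Conitzer and Stone (2017) allow infinitely many. They prove an impossibility along sequences that approach independence, and a positive result near sufficiently correlated distributions. Later sample bounds (Yang and Bei 2021; Albert et al. 2022) estimate the belief of each type, so they need at least as many samples as there are types.

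What if there are fewer? A type is everything a bidder knows, and in a thin market most types will never have appeared. But a bidder knows his own belief and can choose among bets, so the seller may only need to know how beliefs are distributed in the population. She can learn this from coincidences. Two samples in which the same type appears are two draws from that type's belief. A chain of coincidences through different bidders is a draw from beliefs about beliefs.

### Contribution

*The revenue that samples can certify is determined by the largest cluster of coincidences that the seller can expect to see.*

We fix the number of bidders and the sets of values and signals, and let the number $M$ of nearly equally likely types grow. For a finite type space $T$, we define moments of its belief hierarchies, graded by size. We write $R_j(T)$ for the least optimal revenue compatible, in the limit, with the moments of size at most $j$. On distributions that split the types of $T$ into $M$ types in total per bidder, we prove the following.

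- With $N\ll M^{1-1/(j+1)}$ samples, no learner certifies more than $R_j(T)$. This holds for all $T$ satisfying an interiority condition, which an arbitrarily small perturbation ensures (Theorem 1).
- With $N\gg M^{1-1/j}$ samples, a learner that knows nothing about $T$ certifies $R_j(T)$, for every $T$ (Theorem 2).
- For all large $j$, $R_j(T)$ is the best revenue that a seller who *knows* the distribution can guarantee in every equilibrium. Without redundant types, this is the Bayesian optimum (Theorem 3).
- For every $j$, the ratio $R_{j+1}/R_j$ is unbounded, even with one bidder (Theorem 4).

In particular, strong correlation is not enough. With one bidder and $o(\sqrt M)$ samples, nothing above the ex-post revenue can be certified, however strong the correlation is.

## 2 Background

### 2.1 Problem Description

There are $n\ge1$ bidders, a finite set of values $V\subset[0,1]$ containing $0$, and a finite set $\Omega$ of external signals. The feasible allocations form a downward-closed polytope $\mathcal P\subseteq[0,1]^n$ containing the unit vectors. Selling one item is the case $\sum_i p_i\le1$.

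**Definition 1 (Type Space).** A type space $T$ consists of finite sets $T_i$, value maps $v_i:T_i\to V$, and a common prior $\mu$ on $T_1\times\dots\times T_n\times\Omega$ whose marginals $\mu_i$ are positive. Bidder $i$ observes $t_i$. The seller observes $\omega$.

**Definition 2 (Mechanism).** A mechanism has finite message sets $A_i$, an allocation $p(a,\omega)\in\mathcal P$, and payments $x(a,\omega)\in\mathbb R^n$. Bidder $i$ has utility $u_i=v_ip_i-x_i$. He can opt out, in which case $p_i=x_i=0$. Equilibrium means mixed Bayes–Nash equilibrium, which always exists.

**Definition 3 (Optimal Revenue).** $\mathrm{OPT}(T)$ is the largest expected revenue of a Bayesian incentive compatible, ex-interim individually rational direct mechanism on $T$.

By the revelation principle, no equilibrium of any mechanism yields more than $\mathrm{OPT}(T)$. Also, $\mathrm{OPT}(T)\le n$.

### 2.2 Moments of Beliefs

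**Definition 4 (Features, Forecasts and Moments).** The following expressions are defined recursively and can be evaluated in any type space.

- A *feature* of bidder $i$ is a product $\mathbf 1\{v_i(t_i)=u\}\,b_1(t_i)\cdots b_k(t_i)$, where $u\in V$, $k\ge0$, and the $b$'s are forecasts of bidder $i$. Its *size* is the total size of these forecasts.
- A *forecast* of bidder $i$ is $\mathbb E\big[\mathbf 1\{\omega=\omega_0\}\prod_{l\ne i}g_l(t_l)\mid t_i\big]$, where $g_l$ is a feature of bidder $l$.
- A *moment* is $\mathbb E\big[\mathbf 1\{\omega=\omega_0\}\prod_{l}g_l(t_l)\big]$.

The size of a forecast or moment is one plus the total size of the features in it. We write $m_j(T)$ for the finite vector of moments of size at most $j$, and $\|\cdot\|$ for the maximum norm.

Moments of size one give the joint law of the values and the signal. With one bidder, moments of size $e$ are expectations of a value indicator times a monomial of degree $e$ in his belief about $\omega$.

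In general, a moment of size $e$ describes a *tree of $e$ draws*. The root is a draw from $\mu$. Each forecast of bidder $i$ attaches a child draw from $\mu(\cdot\mid t_i)$, which shares $t_i$ with its parent. The moment is the probability that all draws show the prescribed values and signals.

We use two immediate facts. The linear combinations of bidder $i$'s features form an algebra containing the constants and his forecasts. The expectation of a feature of size $e$ is a linear combination of moments of size $\max(e,1)$.

**Definition 5 (Revenue at Level $j$).**
$$R_j(T)=\lim_{\rho\downarrow0}\ \inf\{\mathrm{OPT}(S):\ S\text{ a type space},\ \|m_j(S)-m_j(T)\|\le\rho\}.$$

Clearly $R_1(T)\le R_2(T)\le\dots\le\mathrm{OPT}(T)$.

The *mixture* $(1-\lambda)T\oplus\lambda T'$ has disjoint unions as its type sets. It draws the profile from $T'$ with probability $\lambda$, and otherwise from $T$. Moments are affine under mixtures. OPT is convex, because a mechanism can be restricted to each component. Hence the set $\mathcal M_j$ of all vectors $m_j(T)$ is convex. We call $T$ *interior at level $j$* if $m_j(T)$ is in the relative interior of $\mathcal M_j$.

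## 3 Learning Optimal Mechanisms

### 3.1 Uncertain Distributions

Each bidder's true type lies in $[M]=\{1,\dots,M\}$. We call these types *names*, to distinguish them from the types of a fixed space $T$. The seller knows the value of each name. She sees $N$ independent samples $(\theta^k,\omega^k)$ from the true distribution $\pi$. As in Albert, Conitzer and Stone (2017), the bidders know $\pi$, and the seller has information about its marginals.

**Assumption (Nearly Equally Likely Types).** The distribution $\pi$ belongs to the class $\mathcal D_M$ in which every name of every bidder has probability $(1\pm M^{-1/2})/M$. The correlation is unrestricted.

**Definition 6 (Sound Learner).** A learner maps the samples to a mechanism and a *claim* $\hat r$. It is *$\delta$-sound* if, for every $\pi\in\mathcal D_M$, with probability at least $1-\delta$ every equilibrium of the mechanism under $\pi$ has expected revenue at least $\hat r$.

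**Definition 7 (Splitting).** Given $T$, choose integers $M_s=M\mu_i(s)+O(1)$ for $s\in T_i$ that sum to $M$. Choose maps $\sigma_i:[M]\to T_i$ with $|\sigma_i^{-1}(s)|=M_s$. The *splitting* gives name $\theta_i$ the value of $\sigma_i(\theta_i)$, and has prior
$$\pi_\sigma(\theta,\omega)=\mu(\sigma(\theta),\omega)\Big/\prod_i M_{\sigma_i(\theta_i)}.$$
In a *random splitting*, the integers and the values of the names are fixed, and $\sigma$ is uniform subject to them.

For large $M$, a splitting lies in $\mathcal D_M$. It has the same moments as $T$. It also has the same optimal revenue: a mechanism for $T$ can be applied to $\sigma(\theta)$, and a mechanism for the splitting can be run on uniformly random names of the reported types.

All asymptotics are as $M\to\infty$, with $j$, $\delta\in(0,1)$ and the finite type spaces fixed.

### 3.2 Inapproximability Below the Next Step

**Theorem 1 (Too Few Samples).** *Let $N=o(M^{1-1/(j+1)})$, and run any $\delta$-sound learner on a random splitting of $T$.*

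1. *If $m_j(S)=m_j(T)$, then $\Pr[\hat r>\mathrm{OPT}(S)]\le\delta+o(1)$.*
2. *If $T$ is interior at level $j$, then $\Pr[\hat r>R_j(T)+\eta]\le\delta+o(1)$ for every $\eta>0$.*

*Moreover, there is a type space $T^\circ$ such that, for every $T$, the mixtures $T_\lambda=(1-\lambda)T\oplus\lambda T^\circ$ are interior at level $j$ for $0<\lambda\le1$, and $R_j(T_\lambda)\to R_j(T)$ as $\lambda\downarrow0$.*

The proof uses only that $\hat r\le\mathrm{OPT}(\pi)$ with probability at least $1-\delta$. So the bound also applies to a seller who may select the equilibrium.

**Lemma 1 (Equal Moments Give Equal Samples).** *Let $m_j(S)=m_j(T)$ and $N=o(M^{1-1/(j+1)})$. Random splittings of $S$ and $T$ can be given the same values of names, and the total variation distance between the laws of their samples then tends to zero.*

*Proof.* The moments of size one fix the probability $f_i(u)$ that bidder $i$ has value $u$. So the two splittings can share the values of names.

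Let $P(h)$ be the probability of the sample sequence $h=(\theta^k,\omega^k)_{k\le N}$ under the random splitting of $T$. Put $D(t,\omega)=\mu(t,\omega)/\prod_i\mu_i(t_i)$. Let $\tau$ assign to each name of each bidder $i$ an independent type, drawn from $\mu_i$ conditional on the name's value. Define
$$Q(h)=M^{-nN}\,\mathbb E_\tau\prod_{k\le N}D(\tau(\theta^k),\omega^k).$$

*Step 1: $P\le(1+o(1))Q$, uniformly in $h$.* We have $\pi_\sigma(\theta,\omega)=(1+O(1/M))M^{-n}D(\sigma(\theta),\omega)$, and $N=o(M)$. It remains to compare $\sigma$ with $\tau$ on the names that occur in $h$.

The map $\sigma$ is $\tau$ conditioned on the counts $M_s$. Consider the $k$ names of one bidder that share one value, and suppose that $d$ types have this value. Fix an assignment to $k'\le N$ of these names. Its probability under $\sigma$ is its probability under $\tau$ times the ratio
$$\frac{\Pr_\tau[\text{the other }k-k'\text{ names complete the required counts}]}{\Pr_\tau[\text{all }k\text{ names have the required counts}]}.$$
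By the local limit theorem for the multinomial distribution, the denominator is $(1+o(1))ck^{-(d-1)/2}$. The numerator is at most $(1+o(1))c(k-k')^{-(d-1)/2}$, with the same constant $c$. Since $k=\Theta(M)$, the ratio is at most $1+o(1)$. Multiply over the finitely many bidders and values.

*Step 2: $Q$ has total mass at most $1+o(1)$.* Let $\mu_i+d_i$ be the empirical distribution of the types that $\tau$ assigns to bidder $i$. Then $\sum_hQ(h)=\mathbb E Z^N$, where
$$Z=\sum_{t,\omega}D(t,\omega)\prod_i\big(\mu_i(t_i)+d_i(t_i)\big).$$
The constant term is $1$. The term linear in $d_i$ is $\sum_{t_i}d_i(t_i)=0$. Hence $Z\le1+C\|d\|^2$. Each coordinate of $d$ has mean $O(1/M)$, so Hoeffding's inequality gives $\Pr[M\|d\|^2>y]\le C'e^{-c'y}$. Therefore
$$\mathbb EZ^N\le\mathbb E\exp\big(C(N/M)\,M\|d\|^2\big)\to1.$$
Steps 1 and 2 give $\sum_h|P(h)-Q(h)|\to0$.

*Step 3: typical samples involve only small moments.* Form the bipartite graph that joins each sample to the $n$ names in it. Call $h$ *small* if this graph is a forest with at most $j$ samples in each component.

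A larger component contains $j+1$ samples linked by $j$ coincidences. The expected number of such sets is $O(N^{j+1}/M^j)=o(1)$. Next, a sample contains two specified names of different bidders with probability $O(M^{-2})$. So the expected number of cycles is at most $\sum_{\ell\ge2}(CN/M)^\ell=o(1)$. Thus $h$ is small with probability $1-o(1)$.

For small $h$, the expectation defining $Q(h)$ factors over components. Root a component at one of its samples. A name that occurs in $k$ samples contributes $\mu_i(t_i)/f_i(u)$ from the law of $\tau$, and $\mu_i(t_i)^{-k}$ from the factors $D$. The $k-1$ remaining denominators turn the $k-1$ child draws into conditional draws. The component therefore contributes a moment of size at most $j$, divided by the product of $f_i(u)$ over its names.

Consequently, the measures $Q$ for $S$ and for $T$ agree on small samples. Together with Steps 1 and 2 for both spaces, this proves the lemma. ∎

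*Proof of Theorem 1.* On every splitting of $S$, soundness gives $\Pr[\hat r>\mathrm{OPT}(S)]\le\delta$. Part 1 follows from Lemma 1.

The function $G(m)=\inf\{\mathrm{OPT}(S):m_j(S)=m\}$ is bounded and convex on $\mathcal M_j$, and $R_j$ is its lower semicontinuous hull. Such a function equals its hull on the relative interior of its domain. At any point, the hull is the limit of the function along a segment from a relative interior point (Rockafellar 1970, Theorems 7.4 and 7.5).

The first fact gives, for interior $T$, a space $S$ with the same moments and $\mathrm{OPT}(S)\le R_j(T)+\eta$. This proves part 2. The second fact gives the final assertion, with $T^\circ$ any interior space. ∎

### 3.3 Sufficient Samples Imply the Revenue at Level $j$

**Theorem 2 (Enough Samples).** *There is a $\delta$-sound learner with the following property for every $j$ and $T$. Suppose that $\pi_M\in\mathcal D_M$, that $m_j(\pi_M)\to m_j(T)$, and that $N/M^{1-1/j}\to\infty$. Then $\Pr[\hat r\ge R_j(T)-\eta]\to1$ for every $\eta>0$.*

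The theorem applies in particular to splittings of $T$. The learner first estimates the moments and then turns them into a mechanism.

**Lemma 2 (Estimating Moments).** *For $N\ge j$ there is an estimator $\hat m_j$ such that, for all $\pi\in\mathcal D_M$,*
$$\mathbb E\|\hat m_j-m_j(\pi)\|^2\le s_j:=C_j\Big(\frac1M+\sum_{k=1}^j\frac{M^{k-1}}{N^k}\Big).$$

*Proof.* Fix a moment of size $e\le j$ and its tree. An ordered tuple of $e$ distinct samples *fits* if it shows the prescribed values and signals, and each child has the same name as its parent for the prescribed bidder. Estimate the moment by $M^{e-1}$ times the fraction of tuples that fit.

The probability of a fit is the sum that defines the moment, with one extra marginal probability $(1\pm M^{-1/2})/M$ for each child. So the bias is $O(M^{-1/2})$.

Disjoint tuples are independent. A fraction $O(N^{-k})$ of pairs of tuples share exactly $k\ge1$ samples. If both tuples of such a pair fit, their $2e-k$ samples are connected by prescribed coincidences. Revealing the samples along a spanning tree shows that this has probability at most $(2/M)^{2e-k-1}$. The variance is therefore $O(\sum_{k\le e}M^{k-1}/N^k)$. Sum over the finitely many moments. ∎

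The next lemma gives one mechanism for all type spaces with approximately given moments. It follows the linear programming approach of Brooks and Du (2024a,b). The additional task is to control the beliefs in the type space produced by duality.

**Lemma 3 (From Moments to a Mechanism).** *Fix $j$. There is a function $\xi(\varepsilon)$, tending to zero with $\varepsilon$, for which the following holds. Let $1/\varepsilon\ge2$ be an integer and $\beta=1-\varepsilon$. Suppose the class $\mathcal C=\{T:\|m_j(T)-m\|\le\rho\}$ is nonempty. Then a linear program built from $m,\rho,\varepsilon$ gives a mechanism and a number $r$ such that:*

*(a) Every equilibrium in every $T\in\mathcal C$ has revenue at least $r$.*

*(b) There is a type space $S$ with $\|m_j(S)-m\|\le\rho+\xi(\varepsilon)$ and $\mathrm{OPT}(S)\le r$.*

*(c) Suppose that in a direct mechanism on this $S$, no bidder can gain more than $\gamma$ ex ante by misreporting or opting out. Then for every integer $L\ge1$, its revenue is at most*
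$$\beta^{-n(L-1)}r+\frac{n\gamma}{1-\beta^L}.$$

*Proof. Step 1: the program.* The *summary* of a type is its value together with its forecasts of size at most $j-1$. Write $z_i$ for bidder $i$'s summary and $z_{i,b}$ for its coordinate at forecast $b$. By Definition 4,

- each such forecast is $\mathbb E[h_b(z_{-i},\omega)\mid t_i]$, and
- each moment $F$ of size at most $j$ is $\mathbb E[h_F(z,\omega)]$.

Each $h$ is a product of indicators and at most $j-1$ forecast coordinates. Those in $h_b$ have smaller size than $b$.

Let $Z_i$ be the set of summaries whose forecast coordinates are multiples of $\varepsilon$ in $[0,1]$. Choose $K$ with $\beta^K\le\varepsilon$. A message $a_i$ is a list of at most $K$ elements of $Z_i$, and the empty list opts out. Write $a_iz_i$ for the list with $z_i$ appended.

Let $\Sigma$ be the polytope of distributions $\nu$ of $(a,z,\omega)$, with $z_i\in Z_i$, such that
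$$\big|\mathbb E[h_b(z_{-i},\omega)\mid a_i,z_i]-z_{i,b}\big|\le j\varepsilon,\qquad\big|\mathbb E h_F(z,\omega)-m_F\big|\le\rho+j\varepsilon\tag{1}$$
for all $i$, $b$ and $F$. The first constraint is linear after multiplication by $\nu(a_i,z_i)$.

Take any $T\in\mathcal C$ and any strategies. The law of the messages, rounded summaries and signal belongs to $\Sigma$, because $a_i$ is independent of $(t_{-i},\omega)$ given $t_i$.

Evaluating $u_i$ at the value recorded in $z_i$, define
$$\Lambda(\nu;p,x)=\mathbb E_\nu\sum_i\Big[x_i(a,\omega)+\frac\beta\varepsilon\mathbf 1\{|a_i|<K\}\big(u_i(a_iz_i,a_{-i},\omega)-u_i(a,\omega)\big)\Big].$$
Set $r=\max_{p,x}\min_{\nu\in\Sigma}\Lambda(\nu;p,x)$.

In equilibrium, a bidder cannot gain by appending his rounded summary to his message. So equilibrium revenue is at least $\Lambda$. Since equilibria exist, $0\le r\le n$. The problem is a linear program with finite value, so the maximum is attained. A maximizer satisfies (a).

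*Step 2: the dual solution.* By linear programming duality, some $\nu\in\Sigma$ has $\sup_{p,x}\Lambda(\nu;p,x)=r$. Payments after nonempty lists are unrestricted, so their coefficients vanish. For $|a_i|<K$ and $\zeta\in Z_i$, this says
$$\nu(a_i\zeta,a_{-i},\omega)\Big(1+\frac\beta\varepsilon\mathbf 1\{|a_i|+1<K\}\Big)=\frac\beta\varepsilon\,\nu(a,\omega,z_i=\zeta).\tag{2}$$

Let $X_1,\dots,X_n$ be independent, with $\Pr[X_i=k]=\varepsilon\beta^k$ for $k\ge0$. Let $w$ be the law of $\min(X_i,K)$, and put $\bar\nu(a,\omega)=\nu(a,\omega)/\prod_lw(|a_l|)$. Equation (2) becomes
$$\bar\nu(a_i\zeta,a_{-i},\omega)=\nu(a,\omega,z_i=\zeta)\Big/\prod_lw(|a_l|).$$
Summing over $\zeta$ shows that $\bar\nu$ is consistent under extension of any one list. It is therefore the family of prefix probabilities of a random tuple $(Y_1,\dots,Y_n,\omega)$, where each $Y_i$ has length $K$. Its total mass is one because that of $\nu$ is.

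Take $X$ independent of this tuple, and let $a_i(X)$ be the first $\min(X_i,K)$ entries of $Y_i$. We have shown:

- $(a,\omega)$ has the law of $(a(X),\omega)$;
- on $\{|a_i|<K\}$, $(a,\omega,z_i)$ has the law of $(a(X),\omega,Y_i^{X_i+1})$.

Since $X_i+1$ is distributed as $X_i$ conditioned on $X_i\ge1$, and $\beta^K\le\varepsilon$,
$$d_{TV}\big((a_iz_i,a_{-i},\omega),\ (a_i,a_{-i},\omega)\big)\le2\varepsilon.\tag{3}$$

Let $y_i^k$ be the value in the $k$-th entry of $Y_i$. Set $y_i^0=0$, and $y_i^k=y_i^K$ for $k>K$. Define
$$\psi_i^k=\frac{y_i^k-\beta y_i^{k+1}}\varepsilon,\qquad\varphi_i(a,\omega)=\mathbb E[\psi_i^{X_i}\mid a(X)=a,\omega],\qquad W(\varphi)=\max_{p\in\mathcal P}p\cdot\varphi\ge0.$$
By (2), the coefficient of $p_i(a,\omega)$ in $\Lambda$ is $\nu(a,\omega)\varphi_i(a,\omega)$ when $a_i$ is nonempty. When $a_i$ is empty, $\varphi_i\le0$, so the restriction $p_i=0$ costs nothing. Hence
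$$r=\mathbb E\,W(\varphi(a,\omega)).\tag{4}$$

Let $S$ be the type space in which bidder $i$'s type is $a_i(X)$, his value is $y_i^{X_i}$, and the signal is $\omega$.

*Step 3: revenue on $S$.* Let $(p,x)$ be as in (c). Bidder $i$ can use the following deviation. If $X_i<L$ he opts out, and otherwise he reports the first $\min(X_i-L,K)$ entries of $Y_i$. When his list has length $K$, he first draws $X_i$ from its conditional law.

The geometric distribution is memoryless, so
$$\mathbb E[y_i^{X_i}p_i-x_i]+\gamma\ \ge\ \beta^L\,\mathbb E[y_i^{X_i+L}p_i-x_i],$$
where $p_i$ and $x_i$ are evaluated at $(a(X),\omega)$. By telescoping,
$$y_i^{k}-\beta^Ly_i^{k+L}=\sum_{u=0}^{L-1}\varepsilon\beta^u\psi_i^{k+u}.$$
Take new independent variables $U_i$ with $\Pr[U_i=u]=\varepsilon\beta^u/(1-\beta^L)$ for $0\le u<L$. The last two displays give
$$\mathbb E\sum_ix_i\le\mathbb E\sum_ip_i\,\psi_i^{X_i+U_i}+\frac{n\gamma}{1-\beta^L}.$$

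Condition on $X$, $U$, $a(X+U)$ and $\omega$. This determines $p$, and it replaces $\psi_i^{X_i+U_i}$ by $\varphi_i(a(X+U),\omega)$. The first term is thus at most $\mathbb E\,W(\varphi(a(X+U),\omega))$. The law of $X+U$ is pointwise at most $\beta^{-n(L-1)}$ times that of $X$. Now (4) proves (c). Taking $L=1$ and $\gamma=0$ gives $\mathrm{OPT}(S)\le r$.

*Step 4: the moments of $S$.* Let $z_i^S(a_i)$ be the true summary of type $a_i$ in $S$. We show that $z_i-z_i^S(a_i)\to0$ in $L^2(\nu)$ as $\varepsilon\to0$, uniformly in $m$ and $\rho$.

Begin with the value. Write $y=y_i^{X_i}$ and $y'=y_i^{X_i+1}$. Memorylessness gives $\beta\,\mathbb Ey'^2\le\mathbb Ey^2$. Also $y(y-y')\le\varepsilon y\psi_i^{X_i}$. Since $\mathcal P$ contains $y$ times the $i$-th unit vector, (4) gives $\mathbb E[y\psi_i^{X_i}]=\mathbb E[y\varphi_i]\le r\le n$. Therefore
$$\mathbb E(y'-y)^2=\mathbb Ey'^2-\mathbb Ey^2+2\,\mathbb E[y(y-y')]\le(2n+1)\varepsilon.$$
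As $V$ is finite, the values in $z_i$ and $z_i^S$ agree with probability $1-O(\varepsilon)$.

For forecasts, use induction on size, for all bidders together. Let $b$ be a forecast of bidder $i$, and put $H=h_b(z^S_{-i}(a_{-i}),\omega)$. By induction, $H-h_b(z_{-i},\omega)\to0$ in $L^2$. By (1),
$$\mathbb E[H\mid a_i,z_i]-z_{i,b}\to0\quad\text{in }L^2.$$
On the other hand, $z^S_{i,b}=\mathbb E[H\mid a_i]$.

The variable $H$ lies in $[0,1]$ and depends only on $(a_{-i},\omega)$. By (3), the least mean squared errors of predicting it from $a_iz_i$ and from $a_i$ differ by at most $2\varepsilon$. Their difference equals
$$\mathbb E\big(\mathbb E[H\mid a_i,z_i]-\mathbb E[H\mid a_i]\big)^2.$$
This completes the induction.

Thus $\mathbb Eh_F(z^S,\omega)-\mathbb Eh_F(z,\omega)\to0$ for each $F$. With (1), this proves (b). ∎

*Proof of Theorem 2.* For each $j\le N$, compute $\hat m_j$. Solve the program of Lemma 3 with
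$$m=\hat m_j,\qquad\rho_j=\max\{(2^js_j/\delta)^{1/2},\,s_j^{1/4}\},\qquad\varepsilon=1/(M+1).$$
If it has no optimal solution, use the null mechanism and claim zero. Output the mechanism with the highest claim.

By Lemma 2, the event $\|\hat m_j-m_j(\pi)\|>\rho_j$ has probability at most $\min\{2^{-j}\delta,s_j^{1/2}\}$. A union bound and Lemma 3(a) give soundness.

Under the hypothesis on $N$, both $s_j$ and $\rho_j$ tend to zero. With probability tending to one, Lemma 3(b) gives $\hat r\ge\mathrm{OPT}(S)$ for some $S$ with
$$\|m_j(S)-m_j(\pi_M)\|\le2\rho_j+\xi(\varepsilon).$$
Definition 5 finishes the proof. ∎

### 3.4 Reaching the Optimal Mechanism

Two types of a bidder are *redundant* if all features agree on them. Let $T^*$ be the type space obtained by merging redundant types into cells.

**Theorem 3 (Sublinear Samples Suffice).** *For every $T$ there is a finite $j_0$ such that $R_j(T)=\mathrm{OPT}(T^*)$ for all $j\ge j_0$. No mechanism guarantees more than $\mathrm{OPT}(T^*)$ in every equilibrium on a splitting of $T$, even if the splitting is known. If distinct types of each bidder have distinct values, then $T^*=T$ and one can take $j_0=2$.*

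*Proof.* The span of bidder $i$'s features is an algebra that contains the constants and separates the finitely many cells. So for each cell $s$ it contains an expression $e_s$ that equals the indicator of $s$ on $T$. The expression
$$q_{s_{-i},\omega_0}(t_i)=\mathbb E\Big[\mathbf 1\{\omega=\omega_0\}\prod_{l\ne i}e_{s_l}(t_l)\ \Big|\ t_i\Big]$$
is also in the span, so it is constant on cells.

Thus types in one cell have the same value and the same belief about the other cells and the signal. By induction on size, $T$ and $T^*$ have the same features and moments. Also, any equilibrium on $T^*$ remains an equilibrium on $T$ and on its splittings. This proves the second assertion and lets us assume $T=T^*$.

Consider the following nonnegative quantity, which can be evaluated in any type space:
$$\sum_i\mathbb E\Big[\Big(1-\sum_{s\in T_i}e_s\Big)^2+\sum_{s\in T_i}e_s^2\Big((1-e_s)^2+\mathbf 1\{v_i\ne v_i(s)\}+\sum_{s_{-i},\omega_0}\big(q_{s_{-i},\omega_0}-\mu(s_{-i},\omega_0\mid s)\big)^2\Big)\Big].\tag{5}$$
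It vanishes on $T$. Both (5) and the numbers $\mathbb E[\mathbf 1\{\omega=\omega_0\}\prod_ie_{s_i}]$ are linear combinations of finitely many moments. Let $j_0$ be their largest size. If types have distinct values, take the $e_s$ to be value indicators. Then size two suffices.

Fix $j\ge j_0$. Apply Lemma 3 with $m=m_j(T)$ and $\rho=\varepsilon$, obtaining $r_\varepsilon$ and $S_\varepsilon$. Part (a) gives $r_\varepsilon\le R_j(T)$. Part (b) gives $m_j(S_\varepsilon)\to m_j(T)$, so (5) tends to zero on $S_\varepsilon$.

Label each type of $S_\varepsilon$ by an $s$ that maximizes $e_s$. The expressions $e_s$ are uniformly bounded. By (5), each differs from the indicator of label $s$ by a quantity tending to zero in $L^1$. It follows that:

- the joint law of the labels and the signal tends to $\mu$;
- a type has the value of its label with probability tending to one;
- the expected distance between its belief about the other labels and the signal, and its label's belief under $\mu$, tends to zero.

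Run a fixed optimal mechanism for $T$ on the labels. Its payments are bounded, so its revenue tends to $\mathrm{OPT}(T)$, and the gain $\gamma$ from deviating tends to zero. Fix $\Delta>0$ and apply Lemma 3(c) with $L=\lceil\Delta/\varepsilon\rceil$. Letting $\varepsilon\to0$ gives
$$\mathrm{OPT}(T)\le e^{n\Delta}R_j(T).$$
Now let $\Delta\to0$. The reverse inequality always holds. ∎

By Theorems 2 and 3, any $N\gg M^{1-1/j_0}$ suffices to certify $\mathrm{OPT}(T^*)-\eta$. For such an $N=o(M)$, the samples contain only a vanishing fraction of the names.

**Corollary (A Square-Root Threshold).** *Let $T$ have one bidder whose types have distinct values, and consider its random splittings. If $N=o(\sqrt M)$, every $\delta$-sound learner claims more than the ex-post revenue*
$$\sum_{\omega}\max_{u\in V}\,u\,\mu(v\ge u,\omega)$$
*with probability at most $\delta+o(1)$. If $N/\sqrt M\to\infty$, the learner of Theorem 2 claims at least $\mathrm{OPT}(T)-\eta$ with probability tending to one, for every $\eta>0$.*

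*Proof.* Let $S$ be the space in which the bidder also observes $\omega$. Then $m_1(S)=m_1(T)$. For each $\omega$ a posted price is optimal (Myerson 1981), so $\mathrm{OPT}(S)$ is the displayed quantity. Apply Theorem 1(1) with $j=1$, and Theorems 2 and 3 with $j=2$. ∎

When the Crémer–McLean condition holds, $\mathrm{OPT}(T)$ is the full surplus. Finally, we show that every step of the staircase can carry almost all of the revenue.

**Theorem 4 (Every Step Occurs).** *For all integers $j,B\ge1$ there are sets $V,\Omega$ and a one-bidder type space $T$ with*
$$R_j(T)=2^{-B},\qquad R_{j+1}(T)=\mathbb E[v]=2^{-B}\sum_{k=1}^{2^B}\frac1k.$$
*There is also a space $S$ with $m_j(S)=m_j(T)$ and $\mathrm{OPT}(S)=2^{-B}$, so Theorem 1(1) applies to $T$ without perturbation.*

*Proof.* Let $d=B(j+1)$. The type is a uniform vector $y\in\{\pm1\}^d$. The signal is $(c,y_c)$ for a uniform coordinate $c$. Divide the coordinates into $B$ blocks of size $j+1$. The products of $y$ over the blocks determine the value $v(y)$, through a bijection from $\{\pm1\}^B$ to $\{1,1/2,\dots,1/2^B\}$.

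Let $S$ be the same space, except that the value is drawn independently of $y$ and is added to the type. Beliefs are affine in $y$, and in $T$ any $j$ coordinates of $y$ are independent of the value. Hence $m_j(S)=m_j(T)$.

In $S$, even a seller who observes $y$ can do no better than a posted price, which earns at most $2^{-B}$. The price $1$ earns $2^{-B}$, and its revenue is determined by the moments of size one. So $\mathrm{OPT}(S)=R_j(T)=2^{-B}$.

Now take any sequence of spaces whose moments of size at most $j+1$ converge to those of $T$. Let $q$ be the bidder's belief, and put $\zeta_c=d\,(q(c,1)-q(c,-1))$. The moments of size two force $q(c,1)+q(c,-1)\to1/d$ in probability. So $|\zeta_c|\le1+o(1)$ with probability tending to one.

Conditional on each value used in $T$, the expected product of the $\zeta_c$ over each block tends to the sign prescribed by that value. Hence, with probability tending to one, the belief is within $o(1)$ of that of some type $y$ of $T$, and the bidder's value is $v(y)$.

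Offer one option for each $y'\in\{\pm1\}^d$. It allocates the item and, at signal $(c,b)$, charges
$$v(y')-\eta+2d\cdot\mathbf 1\{b\ne y'_c\}.$$
A bidder close to type $y$ gets utility $\eta-o(1)$ from option $y$. He gets at most $\eta-1+o(1)$ from any other option. All payments are at least $-\eta$. Revenue is therefore at least $\mathbb E[v]-\eta-o(1)$. Let $\eta\to0$, and note that $R_{j+1}(T)\le\mathrm{OPT}(T)\le\mathbb E[v]$. ∎

## 4 Related Work

**Unknown correlated distributions.** The question, and the model in which bidders know the distribution while the seller has samples, come from Albert, Conitzer and Stone (2017). Yang and Bei (2021) and Albert et al. (2022) give polynomial sample bounds under quantitative conditions on the correlation. Our bounds are asymptotic, but they are sublinear in the number of types, need no such condition, and hold in every equilibrium. Fu et al. (2014) let payments depend on the samples. Feng, Hartline and Li (2021) and Tang, Tao and Wang (2026) use hidden samples to screen an informed buyer. Our learner can publish its samples.

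**Robust mechanism design.** At level one, only the law of the values and the signal is fixed. This is a private-value version of the informationally robust problem of Brooks and Du (2020, 2024a). Bounding revenue through one designated deviation, and reading independent geometric signals off the dual, are their ideas. Brooks and Du (2024b) connect them to the dual reductions of Myerson (1997). Lemma 3 adapts this method to constraints on moments of beliefs. Chung and Ely (2007) study robustness without a common prior.

**Belief hierarchies.** Hierarchies and redundant types go back to Mertens and Zamir (1985). Theorem 3 is related in spirit to the virtual implementation of Abreu and Matsushima (1992), and to the robustness of surplus extraction proved by Chen and Xiong (2013). Its graph-theoretic analogue is that counts of trees determine the outcome of color refinement (Dvořák 2010; Grebík and Rocha 2022).

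**Learning from coincidences.** Moment matching and thresholds of the form $M^{1-1/j}$ are standard in distribution testing (Raskhodnikova et al. 2009; Valiant 2011). Tian, Kong and Valiant (2017) learn a population of parameters from its moments. Donoho (1988) studies one-sided inference for semicontinuous functionals. Step 1 of Lemma 1 is a comparison of sampling with and without replacement, as in Diaconis and Freedman (1980).

## 5 Conclusion

A seller can use correlation without learning any particular type's belief. In the model studied here, each sample exponent $1-1/j$ reveals one more level of moments of the belief hierarchy, and those moments determine what she can certify.

Several questions remain open. The lower bound $R_j(T)$ is proved for interior spaces, and we do not know whether the perturbation is ever necessary. We do not treat $N=\Theta(M^{1-1/j})$ or unequal type probabilities. For fixed $j$ and $\varepsilon$, the size of the linear program is independent of $M$, but it is exponential in $1/\varepsilon$ for the list lengths we use. We also give no uniform bound on payments or on the rate of convergence.
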